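\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{idealization}[theorem]{Idealization}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}

\begin{document}

\title[A short proof of consistency of ParRep]{A short proof that the parallel replica method computes equilibrium averages}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The parallel replica method (ParRep) estimates equilibrium averages of a
metastable Markov chain by piecing together trajectories of many replicas.
Aristoff showed that the estimate converges almost surely in an idealized
setting. A short, elementary proof of this theorem is given. One lemma shows
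that, seen from a bounded distance in the past, the marginals of the ParRep
trajectory evolve by the kernel of the original chain. A variance bound does
the rest. Two of the original assumptions are not needed, and the argument also
bounds the error outside the idealized setting.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the consistency of the parallel replica method,
or ParRep, as a way to compute equilibrium averages of a Markov chain. Direct
time averages converge slowly when the chain is {\em metastable}, that is, when
it gets trapped for long periods in certain sets. ParRep waits until the chain
has settled into the quasistationary distribution (QSD) of such a set, and then
shares out the rest of the sojourn among $N$ independent replicas. The method
goes back to Voter~\cite{voter}. It was analyzed in terms of QSDs
in~\cite{lebris,gideon}, and carried over to discrete time in~\cite{als}.

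The version for equilibrium averages is due to Aristoff, who proved that it
converges almost surely to the right value when the QSD is reached and sampled
exactly~\cite[Theorem~10]{aristoff}. That proof has two stages. For $N=1$, the
process is made Markovian by attaching a counter, the enlarged process is shown
to be an ergodic Harris chain, and its invariant measure is identified. The
result is then transferred to general $N$ by a renewal argument, using the law
of the exit event found in~\cite{als}. Later articles~\cite{wang,fragments}
show, for other versions of ParRep, that a single parallel step has the right
exit law and the right mean contribution. For the passage to long time averages
they refer to~\cite{aristoff}, which appears to contain the only earlier proof.

The proof below treats every $N$ at once. List the points at which ParRep
evaluates the observable as one sequence. This sequence moves like the original
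chain, except that it sometimes switches to a different trajectory. At a switch,
the point left behind and the point taken up are both distributed according to
the QSD, even given the past up to a fixed lag. Switches therefore have no effect
on correlations beyond that lag (Lemma~\ref{L}), and the running average of $n$
terms has mean square error $O(1/n)$. Harris chains, renewal theory and the exit
law are not used, nor is any ergodic theorem or law of large numbers. The Doeblin
condition and the escape rate bound of~\cite[Assumptions~8 and~9]{aristoff} can be
dropped.

Several ingredients are borrowed. The ordering of the replicas' points, and the
observation that they have the QSD as marginal law, are
in~\cite[Section~3]{aristoff}. For $N=1$, exactness of the unconditional time
marginals is stated in~\cite[Lemma~12]{aristoff}. Factoring a survival event over
independent replicas is standard in this subject~\cite{als,wang,fragments}, and
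joining trajectories at QSD-distributed endpoints is the principle behind
parallel trajectory splicing~\cite{parsplice}. The passage from a variance bound
to almost sure convergence is Rajchman's classical argument;
see~\cite[Section~5.1]{chung}. What is new is the lagged identity of
Lemma~\ref{L}, which replaces both stages of the original proof.

Section~\ref{sec:QSD} fixes notation and Section~\ref{sec:ParRep} recalls the
algorithm. The theorem is stated and proved in Section~\ref{sec:main}, and
Section~\ref{sec:conclude} concludes. The Appendix, which is not needed for the
theorem, treats inexact convergence to the QSD.

\section{Notation and the quasistationary distribution}\label{sec:QSD}

Let $(X_n)_{n\ge 0}$ be a Markov chain with transition kernel $P$ on a standard
Borel space $\Omega$. Its law is written $\Prob_\xi$ when $X_0$ has law $\xi$, and
$\Prob_x$ when $X_0=x$. Sets and functions are always measurable. Write
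$Ph(x)=\int h(y)\,P(x,dy)$, let $\|\cdot\|_\infty$ be the supremum norm, and let
$\|\eta\|=\sup_{\|h\|_\infty\le 1}|\int h\,d\eta|$ be the total variation norm.
The {\em metastable sets} form a finite collection ${\mathcal S}$ of disjoint
subsets of $\Omega$, which need not cover $\Omega$.

\begin{definition}\label{D}
A QSD in $S$ is a probability measure $\nu$ on $S$ such that, for every $r\ge 0$,
\begin{equation*}
\Prob_\nu(X_r\in\cdot\,|\,X_1,\ldots,X_r\in S)=\nu .
\end{equation*}
\end{definition}

As in~\cite{aristoff}, each $S\in{\mathcal S}$ comes with a QSD. It is denoted by
$\nu$, the set being clear from context.

\section{The ParRep algorithm}\label{sec:ParRep}

Fix a bounded function $f:\Omega\to{\mathbb R}$ and the following positive
integers: a number of replicas $N$, a polling time $T_{poll}$, and a decorrelation
time $T_{corr}(S)$ for each $S\in{\mathcal S}$. To {\em record} a point $x$ means
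to add $1$ to the clock $T_{sim}$ and to add $f(x)$ to the sum $f_{sim}$.

\begin{algorithm}\label{alg}
Draw $X_0$ from $\xi$, put $T_{sim}=f_{sim}=0$, and repeat these steps.
\begin{itemize}
\item {\bf Decorrelation Step.} Run the chain from its current position, recording
each new point, until for some $S\in{\mathcal S}$ its last $T_{corr}(S)$ positions
all lie in $S$. Only positions from the present step count, the starting position
included.
\item {\bf Dephasing Step.} Draw samples $x_1,\ldots,x_N$ of the QSD in $S$. These
are not recorded.
\item {\bf Parallel Step.} Run independent replicas of the chain from
$x_1,\ldots,x_N$. Visit them in the cyclic order $1,\ldots,N,1,\ldots,N,\ldots$,
and at each visit record the next $T_{poll}$ points of that replica, one at a time.
Stop as soon as a point outside $S$ has been recorded. That point becomes the
current position of the chain.
\end{itemize}
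\end{algorithm}

Let $Z_0=X_0$, and let $Z_1,Z_2,\ldots$ be the recorded points in order. This
sequence is infinite whether or not every step terminates, and
\begin{equation*}
f_{sim}=f(Z_1)+\cdots+f(Z_{T_{sim}}).
\end{equation*}
Algorithm~\ref{alg} is the algorithm of~\cite{aristoff} with its sums written out
term by term. There $T_{sim}$ and $f_{sim}$ are updated in batches, so the resulting
estimates form a subsequence of those considered here.

\section{Consistency}\label{sec:main}

\subsection{Idealized setting, assumptions, and main result}

The following three hypotheses are Idealizations~4 and~5 and Assumption~7
of~\cite{aristoff}.

\begin{idealization}\label{A0}
The samples $x_1,\ldots,x_N$ have law exactly $\nu$ and are drawn independently of
one another and of the past.
\end{idealization}

\begin{idealization}\label{A1}
Whatever its starting point, the chain has law exactly $\nu$ after $T=T_{corr}(S)$
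consecutive steps in $S$. That is, for all $S\in{\mathcal S}$, $x\in\Omega$ and
$A\subset S$,
\begin{equation*}
\Prob_x(X_T\in A,\ X_1,\ldots,X_T\in S)=\nu(A)\,\Prob_x(X_1,\ldots,X_T\in S).
\end{equation*}
\end{idealization}

\begin{assumption}[Uniform ergodicity]\label{A2}
For some probability measure $\mu$,
\begin{equation*}
a_k:=\sup_{x\in\Omega}\|P^k(x,\cdot)-\mu\|\longrightarrow 0\quad\text{as }k\to\infty .
\end{equation*}
\end{assumption}

\begin{theorem}\label{MainTheorem}
Under Idealizations~\ref{A0}--\ref{A1} and Assumption~\ref{A2}, for every initial law
$\xi$ and every bounded $f$,
\begin{equation*}
\lim_{T_{sim}\to\infty}\frac{f_{sim}}{T_{sim}}=\int f\,d\mu\qquad\text{almost surely.}
\end{equation*}
\end{theorem}

\subsection{Proof of main result}

\subsubsection{The recorded trajectory}

It is convenient to draw all trajectories in advance. Take independent Markov chains
with kernel $P$, called {\em strands}: one started from $\xi$, and for each $(k,S,i)$
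one started from the QSD in $S$, to serve as replica $i$ should the $k$th Parallel Step
take place in $S$. The first Decorrelation Step follows the strand started from $\xi$.
Each later one continues along the strand that has just exited. The choice of which
strand to read next depends only on points already read, so by the Markov property and
Idealization~\ref{A0} this realizes Algorithm~\ref{alg}. If $U_n$ denotes the
predecessor of $Z_{n+1}$ on its strand, then for bounded $h$,
\begin{equation}\label{step}
\E[h(Z_{n+1})\,|\,Z_0,\ldots,Z_n,U_n]=Ph(U_n).
\end{equation}

\begin{lemma}\label{L}
Let $L=NT_{poll}\max_{S}T_{corr}(S)$, let $m\ge 0$, and let $G$ be a bounded function of
$Z_0,\ldots,Z_m$. Then for all $n\ge m+L$ and all bounded $h$,
\begin{equation*}
\E[G\,h(Z_{n+1})]=\E[G\,Ph(Z_n)].
\end{equation*}
\end{lemma}

\begin{proof}
The {\em itinerary} of $Z_0,\ldots,Z_n$ lists which metastable set, if any, contains each
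of these points. It has finitely many possible values. Let $I$ be the event that it takes
a given one. The itinerary up to time $j$ determines the step of the algorithm, the strand,
and the place on that strand from which $Z_{j+1}$ is read. Hence, by induction on $j$,
{\em $I$ is the event that the strands lie in prescribed sets at $n+1$ nonrandom places,
and on $I$ their values at these places are $Z_0,\ldots,Z_n$.}

Put $g=Ph$. By~\eqref{step} it suffices to prove that
$\E[G1_I\,g(U_n)]=\E[G1_I\,g(Z_n)]$ for each $I$. If on $I$ the point $Z_{n+1}$ is recorded
in a Decorrelation Step, then $U_n=Z_n$ and there is nothing to prove. Otherwise it is
recorded in a Parallel Step, in a set $S$, which began when the clock showed some
$\sigma\le n$. Write $T=T_{corr}(S)$. It will be shown that for both $W=U_n$ and $W=Z_n$,
\begin{equation}\label{key}
\E[G1_I\,g(W)]=\E[G1_I]\int g\,d\nu .
\end{equation}
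On $I$ one has $W=Y_r$ for a fixed strand $Y$ and a fixed index $r$, and no later point of
$Y$ has been recorded by time $n$. Consider two situations.
\begin{itemize}
\item[(a)] {\em On $I$, the $T$ points $Y_{r-T+1},\ldots,Y_r$ lie in $S$ and are recorded
after time $m$.} Then $G1_I$ is the indicator of $\{Y_{r-T+1},\ldots,Y_r\in S\}$ times a
function of $Y_0,\ldots,Y_{r-T}$ and the other strands. The Markov property of $Y$ at time
$r-T$ and Idealization~\ref{A1} give~\eqref{key}.
\item[(b)] {\em $Y$ is a replica of the current Parallel Step, and $\sigma\ge m$.} Then $G1_I$
is the indicator of $\{Y_1,\ldots,Y_r\in S\}$ times a function of the other strands. Since
$Y_0$ has law $\nu$, Definition~\ref{D} gives~\eqref{key}.
\end{itemize}
One of these always occurs. If $Y$ is not a replica of the current Parallel Step, then
$n=\sigma$ and $W=Z_n$ is the endpoint of a Decorrelation Step. As $n-m\ge T$, the stopping
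rule of that step gives~(a). If $Y$ is such a replica and $\sigma<m$, then
$Z_{m+1},\ldots,Z_n$ all belong to the current Parallel Step and lie in $S$. Any $NT_{poll}$
consecutive ones include $T_{poll}$ points of each replica. As $n-m\ge L$, at least $T$ of
them are on $Y$, and again (a) holds.
\end{proof}

\subsubsection{The variance bound}

\begin{proof}[Proof of Theorem~\ref{MainTheorem}]
After subtracting a constant and rescaling, assume $\int f\,d\mu=0$ and $\|f\|_\infty\le1$.
Let $\Pi h=\int h\,d\mu$, so that $a_k$ is the norm of $P^k-\Pi$ acting on bounded functions.
The limit law $\mu$ is invariant, so $P^{j+k}-\Pi=(P^j-\Pi)(P^k-\Pi)$ and $a_{j+k}\le a_ja_k$.
Since $a_k\to0$, the decay is geometric, and $\Gamma:=\sum_{k\ge0}a_k<\infty$.

Applying Lemma~\ref{L} $k$ times with $G=f(Z_m)$ gives
\begin{equation*}
\big|\E[f(Z_m)f(Z_{m+L+k})]\big|=\big|\E[f(Z_m)\,P^kf(Z_{m+L})]\big|\le a_k .
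\end{equation*}
Products at lags $0,\ldots,L-1$ are bounded by $1$. So the average
$\bar f_n=\frac1n\sum_{m=1}^nf(Z_m)$ satisfies
\begin{equation}\label{mse}
\E\big[\bar f_n^{\,2}\big]\le\frac{2(L+\Gamma)}{n}.
\end{equation}
Thus $\sum_j\bar f_{j^2}^{\,2}$ has finite expectation, and $\bar f_{j^2}\to0$ almost surely.
Finally, if $j^2\le n<(j+1)^2$ then $|\bar f_n|\le|\bar f_{j^2}|+2/j$. Hence $\bar f_n\to0$
almost surely.
\end{proof}

\section{Conclusion}\label{sec:conclude}

Consistency of ParRep comes down to one fact: each time the algorithm changes trajectory, it
trades one sample of the QSD for another. Besides almost sure convergence, this yields the
explicit mean square error bound~\eqref{mse}, valid for every initial law. The number of
replicas and the polling time enter only through the lag $L$.

\section*{Appendix}

It is remarked in~\cite{aristoff} that the proof given there does not readily extend to inexact
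convergence to the QSD. For continuous time versions of ParRep, the error in one cycle is bounded
in~\cite{gideon,wang}, and the error in long time averages is left open in~\cite{wang}. The proof
above gives such a bound for Algorithm~\ref{alg}. Replace the two idealizations by the following,
in which the inequalities are required whenever the conditioning events have positive probability.

\begin{assumption}\label{A3}
There is $\varepsilon\ge0$ such that for each $S\in{\mathcal S}$, with $T=T_{corr}(S)$:
\begin{itemize}
\item[(i)] $\|\Prob_x(X_T\in\cdot\,|\,X_1,\ldots,X_T\in S)-\nu\|\le\varepsilon$ for all $x\in\Omega$;
\item[(ii)] the samples $x_1,\ldots,x_N$ are drawn, independently of one another and of the past,
from a fixed law $\nu'$ on $S$ such that
$\|\Prob_{\nu'}(X_r\in\cdot\,|\,X_1,\ldots,X_r\in S)-\nu\|\le\varepsilon$ for all $r\ge0$.
\end{itemize}
\end{assumption}

By the Markov property, (ii) follows from (i) if dephasing is done by rejection sampling from a fixed
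initial law, keeping the endpoints of trajectories that make a fixed number $T_{phase}\ge T$ of steps
in $S$. Fleming--Viot dephasing produces dependent samples and is not covered.

\begin{theorem}\label{T2}
Under Assumptions~\ref{A2} and~\ref{A3}, for every initial law $\xi$ and every bounded $f$, almost surely
\begin{equation*}
\limsup_{T_{sim}\to\infty}\left|\frac{f_{sim}}{T_{sim}}-\int f\,d\mu\right|
\le 2\varepsilon\,\Gamma\,\Big\|f-\int f\,d\mu\Big\|_\infty ,
\qquad\text{where }\Gamma=\sum_{k\ge0}a_k .
\end{equation*}
\end{theorem}

\begin{proof}
Normalize $f$ as before, and start the replica strands from $\nu'$. By (i) in situation~(a) and by (ii)
in situation~(b), the two sides of~\eqref{key} differ by at most $\varepsilon\|g\|_\infty\E[|G|1_I]$. So the
two sides in Lemma~\ref{L} differ by at most $2\varepsilon\|h\|_\infty\E|G|$. Using this for
$h=f,Pf,\ldots,P^{k-1}f$, together with $\|P^jf\|_\infty\le a_j$, gives
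\begin{equation*}
\big|\E[G\,f(Z_{m+L+k})]\big|\le(a_k+2\varepsilon\Gamma)\,\E|G| .
\end{equation*}
Fix $k$, let $\ell=L+k$, and for $n\ge\ell$ put $B_n=\E[f(Z_n)\,|\,Z_0,\ldots,Z_{n-\ell}]$. Since $G$ was
arbitrary, $|B_n|\le a_k+2\varepsilon\Gamma$ almost surely. The differences $D_n=f(Z_n)-B_n$ are bounded by $2$,
and $\E[D_mD_n]=0$ whenever $n\ge m+\ell$. Their averages therefore have second moment $O(1/n)$, and tend to
zero almost surely by the argument following~\eqref{mse}. Hence
$\limsup_n|\bar f_n|\le a_k+2\varepsilon\Gamma$ almost surely. Now let $k\to\infty$.
\end{proof}

\end{document}
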